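# Universal Boundedness Implies Point Convergence of the Accelerated Gradient Method with $O(1/k)$ Damping: Scalar and Multiobjective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the momentum sequences with $\beta_k\in[0,1]$ and $1-\beta_k=O(1/k)$ for which the accelerated gradient method converges on smooth convex problems in Hilbert spaces. No recursion, monotonicity or Lyapunov function is assumed. For one objective and step size $s\le 1/L$, the iterates converge weakly on every problem with a minimizer if and only if they are bounded on every such problem. Both properties are equivalent to a dimension-free bound in Euclidean spaces. For several objectives and $s<1/L$, the minimizer is replaced by a point that dominates the generated sequence. If all dominated sequences are bounded for $m+1$ objectives, then all dominated sequences for $m$ objectives converge weakly to weakly Pareto optimal solutions. We also show that divergence is possible with momentum that never exceeds $(k-1)/(k+2)$.

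## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem

$$\min_{x\in\mathcal H}F(x):=(f_1(x),\dots,f_m(x)),\tag{MOP}$$

where each $f_i$ is convex with an $L$-Lipschitz gradient.

Fliege and Svaiter [5] extended steepest descent to (MOP). Accelerated methods were developed by Tanabe, Fukuda and Yamashita [14, 15] and by Sonntag and Peitz [12], who also studied a continuous model with damping $\alpha/t$ [13]. Write $C(x)=\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$. With a general momentum sequence, the method of [12] starts from $x_0=x_1$ and computes

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\operatorname{proj}_{C(y_k)}\Big(\frac{y_k-x_k}{s}\Big).\tag{MAG}$$

For $m=1$ this is Nesterov's method [11].

Convergence of the iterates has been proved under a succession of sufficient conditions on the momentum. For one objective, Chambolle and Dossal [4] treated $\beta_k=(k-1)/(k+\alpha-1)$ with $\alpha>3$, and Attouch and Cabot [1] gave conditions for general coefficients. In the critical case $\alpha=3$, boundedness follows quickly from the classical Lyapunov estimate. Convergence was proved only in 2025, by Jang and Ryu [7] and by Boţ, Fadili and Nguyen [3].

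Yin [17] carried their argument over to (MAG) in $\mathbb R^n$, assuming bounded level sets and using the two-parameter momentum of [15]. Huang [6] studied composite objectives and history-dependent versions of that momentum. On the negative side, Morteza [9, 10] constructed unbounded trajectories, and bounded nonconvergent trajectories, of the scalar continuous model for every $0<\alpha<3$.

These results leave two questions:

- *Which momentum sequences make the iterates converge on all problems?*
- *Does convergence demand more of the momentum than boundedness does?*

We answer both for all prescribed sequences with $\beta_k\in[0,1]$ and $1-\beta_k=O(1/k)$. The contributions are as follows.

- **One objective** (Theorem 5.1). For $s\le1/L$, weak convergence on all problems with a minimizer is equivalent to boundedness on all such problems. It is also equivalent to a bound $\|x_k-z\|\le C\|x_0-z\|$ for minimizers $z$, with one constant for all Euclidean problems.
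- **Several objectives** (Theorem 5.2). For $s<1/L$, boundedness of all dominated sequences (Definition 3.2) with $m+1$ objectives implies their weak convergence with $m$ objectives. Over all finite $m$, the two properties are therefore equivalent. A dimension-free Euclidean bound likewise gives convergence in $\mathbb R^n$.
- **No comparison principle** (Proposition 5.4). For every $\alpha>3$, switching between the convergent rules with parameters $3$ and $\alpha$ can produce unbounded iterates on a scalar Hilbert space problem with a minimizer.

The equivalence of stability and convergence resembles the Lax–Richtmyer theorem [8], although the iteration here is nonlinear. It is a statement about a momentum rule over a class of problems. We do not claim that an individual bounded sequence converges.

As in [3, 7, 17], we compare two cluster points. We do not, however, use a Lyapunov function to compare them. If the cluster points differ, certain convexity inequalities along the sequence have nonsummable weighted slack. We use this slack to build a second problem on which the same method escapes to infinity.

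Section 2 contains the notation and assumptions, and Section 3 the elementary properties of (MAG). Section 4 constructs an escaping auxiliary sequence. Section 5 proves the main results.

## 2. Preliminary

### 2.1 Notation

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $a_+=\max\{a,0\}$ and

$$D_f(p,y)=f(p)-f(y)-\langle\nabla f(y),p-y\rangle .$$

A differentiable convex function is $L$-smooth if and only if $D_f(p,y)\le\frac L2\|p-y\|^2$ for all $p,y$. In that case

$$D_f(p,y)\ge\frac1{2L}\|\nabla f(p)-\nabla f(y)\|^2.\tag{1}$$

### 2.2 Pareto optimality

**Definition 2.1.** A point $x^*$ is *weakly Pareto optimal* if no $z$ satisfies $f_i(z)<f_i(x^*)$ for all $i$.

For $m=1$ these points are the minimizers.

### 2.3 Interpolation

The next result is due to Taylor, Hendrickx and Glineur [16] for finite data. See Azagra and Mudarra [2] for Hilbert spaces. We recall the short proof.

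**Lemma 2.2.** *Let $P_j,G_j$ be vectors in a Hilbert space and $E_j$ real numbers, indexed by any nonempty set. Suppose that, for all $j,l$,*

$$E_l\ge E_j+\langle G_j,P_l-P_j\rangle+\frac1{2\Lambda}\|G_l-G_j\|^2.\tag{2}$$

*Then there is a convex $\Lambda$-smooth function $E$ with $E(P_j)=E_j$ and $\nabla E(P_j)=G_j$ for all $j$.*

*Proof.* Put $Q_j=P_j-G_j/\Lambda$ and

$$h(P)=\sup_j\Big\{E_j-\frac{\|G_j\|^2}{2\Lambda}+\langle G_j,P-Q_j\rangle\Big\}.$$

Inequality (2) says that the supremum at $Q_l$ is attained by $j=l$. Thus $h$ is proper, closed and convex, and $G_l\in\partial h(Q_l)$. Its Moreau envelope $E(P)=\min_Q\{h(Q)+\frac\Lambda2\|P-Q\|^2\}$ has the required properties. ∎

### 2.4 Assumption

The following assumptions hold throughout.

**Assumption 1.** The objectives are convex and $L$-smooth, and $0<s\le1/L$.

**Assumption 2.** The sequence $\{\beta_k\}\subset[0,1]$ is fixed independently of the problem, and $\sup_k k(1-\beta_k)<\infty$.

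Replacing $f_i$ by $sf_i$, **we normalize $s=1$**. The conditions $s\le1/L$ and $s<1/L$ become $L\le1$ and $L<1$.

Define

$$t_k=1+\beta_k+\beta_k\beta_{k+1}+\cdots\in[1,\infty],\qquad u_1=0,\quad u_{k+1}=1+\beta_ku_k .$$

The numbers $t_k$ are those used in [1]. When they are finite, $t_k=1+\beta_kt_{k+1}$.

**Lemma 2.3.** *There is $b\in(0,1)$ such that $t_k\ge bk$ for $k\ge1$ and $bk\le u_k\le k$ for $k\ge2$.*

*Proof.* By Assumption 2, the products $\beta_j\cdots\beta_{2j}$ have a positive lower bound for large $j$. For large $k$, this bounds from below at least $k$ terms of $t_k$, and at least $k/2-1$ terms of

$$u_k=1+\beta_{k-1}+\dots+\beta_{k-1}\cdots\beta_2 .$$

The finitely many remaining values are at least $1$. The upper bound follows from $\beta_k\le1$. ∎

Suppose that all $t_k$ are finite, and let $w_1=0$ and $w_{k+1}=\beta_kw_k+\gamma_k$ with $\gamma_k\ge0$. Put $\sigma_k=w_1+\dots+w_k$. Induction gives the first identity below, and unrolling the recursion gives the second:

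$$\sigma_k+t_{k+1}w_{k+1}=\sum_{j\le k}t_{j+1}\gamma_j,\qquad \lim_{k\to\infty}\sigma_k=\sum_{j\ge1}t_{j+1}\gamma_j.\tag{3}$$

In words, a force $\gamma_j$ applied at step $j$ causes an eventual displacement $t_{j+1}\gamma_j$.

## 3. Algorithm

### 3.1 Properties of the generated sequence

Let $v_k=x_k-x_{k-1}$ and $g_k=y_k-x_{k+1}$. Then $v_{k+1}=\beta_kv_k-g_k$. The projection in (MAG) is characterized by

$$g_k=\sum_{i=1}^m\theta_i^k\nabla f_i(y_k),\qquad \langle\nabla f_i(y_k)-g_k,v_{k+1}\rangle\le0\quad\text{for all }i,\tag{4}$$

where $\theta^k$ belongs to the unit simplex. As in [17], set

$$\mathcal W_k^i=f_i(x_k)+\tfrac12\|v_k\|^2 .$$

**Lemma 3.1.** *For all $i,k$, we have $\mathcal W_{k+1}^i\le\mathcal W_k^i-\frac{1-L}2\|g_k\|^2$.*

*Proof.* Smoothness, convexity and (4) give

$$f_i(x_{k+1})-f_i(x_k)\le\langle g_k,v_{k+1}\rangle+\tfrac L2\|g_k\|^2 .$$

Now use

$$\langle g_k,v_{k+1}\rangle+\tfrac12\|g_k\|^2=\tfrac12\beta_k^2\|v_k\|^2-\tfrac12\|v_{k+1}\|^2.\tag{5}$$

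∎

**Definition 3.2.** A point $z$ *dominates* the generated sequence if $f_i(z)\le\mathcal W_k^i$ for all $i,k$. The sequence is *dominated* if such a point exists.

This is the counterpart of the existence of a minimizer. A minimizer of a single objective dominates every generated sequence. By Lemma 3.1 and weak lower semicontinuity, every weak cluster point dominates its sequence. Domination is therefore necessary for convergence. It holds whenever $\{x:F(x)\le F(x_0)\}$ is bounded, since $f_i(x_k)\le\mathcal W_1^i=f_i(x_0)$.

### 3.2 Cluster points

**Lemma 3.3.** *Suppose that $L<1$ or $m=1$. Every weak cluster point of a bounded generated sequence is weakly Pareto optimal.*

*Proof.* If $L<1$, Lemma 3.1 gives $g_k\to0$.

If $m=1$, put $h_k=f_1(y_k)-\frac12\|g_k\|^2$, which is bounded. Inequality (1) gives $h_k\le h_{k-1}+\langle g_k,v_{k+1}\rangle$. By (5),

$$h_k+\tfrac12\|v_{k+1}\|^2\le h_{k-1}+\tfrac12\|v_k\|^2-\tfrac12\|g_k\|^2,$$

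so again $g_k\to0$.

The step from $y_k$ to $x_{k+1}$ does not increase $\sum_i\theta_i^kf_i$. Hence, for every $z$,

$$\min_i\{f_i(x_{k+1})-f_i(z)\}\le\langle g_k,y_k-z\rangle\longrightarrow0 .$$

Weak lower semicontinuity completes the proof. ∎

**Lemma 3.4.** *Suppose that all $t_k$ are finite and that $\{x_k\}$ is bounded. If*

$$\sum_kt_{k+1}|\langle g_k,z'-z\rangle|<\infty\tag{6}$$

*for all weak cluster points $z,z'$, then $\{x_k\}$ converges weakly.*

*Proof.* By (3), the sum $\sum_k|\langle v_k,z'-z\rangle|$ is at most the sum in (6). Thus $\langle x_k,z'-z\rangle$ converges. Its limit equals both $\langle z,z'-z\rangle$ and $\langle z',z'-z\rangle$, so $z=z'$. ∎

**Lemma 3.5.** *If some $t_k$ is infinite, there is a scalar problem on $\mathbb R$, with $L<1$ and a minimizer, whose generated sequence is unbounded.*

*Proof.* We may assume $k\ge2$. Take $f(x)=\frac a2\min\{x,0\}^2$ and $x_0=-1$, with $a\in(0,1)$ so small that $y_{k-1}<0$. All $g_l$ are nonpositive. Hence $v_k>0$ and $v_{l+1}\ge\beta_lv_l\ge0$ for all $l$. It follows that $\sum_{l\ge k}v_l\ge t_kv_k=\infty$. ∎

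## 4. Auxiliary system

This section is independent of the problem being solved. Put $q=9/10$ and $\Lambda=19/20$.

### 4.1 One-dimensional components

For a scalar problem on $\mathbb R$, write $\xi_l$ for the iterates and $p_l$ for the extrapolated points. We use an additional index $*$, with $p_*=0$.

The first component slides down a slope and meets a wall at a prescribed step $k$. It gives slack to the convexity inequalities involving that step.

**Lemma 4.1.** *Let $k\ge12/b$ and $r>0$. There are a convex $q$-smooth function $e:\mathbb R\to[0,\infty)$ with $e(0)=0$ and a starting point with $|\xi_0|\le2kr/b$ such that*

$$D_e(p_l,p_k)\ge\frac{r^2}{10}\quad\text{and}\quad D_e(p_k,p_l)\ge\frac{r^2}{10}\qquad(l\ne k,\text{ including }l=*),\tag{7}$$

$$D_e(p_l,p_k)\ge\frac{br^2(k-l)}{10}\qquad(1\le l<k).\tag{8}$$

*Proof.* Put $c=r/(u_{k+1}-1/q)$. Since $u_{k+1}\ge12$, we have $c\le r/10$ and $c\le2r/(bk)$. Define

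$$e'(\xi)=\max\{q\xi,-c\},\qquad e(0)=0,\qquad \xi_0=-\frac c9-c\sum_{j\le k}u_j .$$

Then $|\xi_0|\le ck^2\le2kr/b$.

Under the constant force $c$, the extrapolated points satisfy $p_l-p_{l-1}=cu_{l+1}$, and our starting point gives $p_{k-1}=-c/q$. Thus $e'(p_l)=-c$ for all $l<k$, so the force is indeed constant on these steps. We obtain $\xi_k=-c/9$ and $p_k=r$. Since $r\le c(k+1)$,

$$r-p_l=c\sum_{j=l+2}^{k+1}u_j\ge\frac{cb(k-l)(k+1)}2\ge\frac{br(k-l)}2\qquad(l<k).\tag{9}$$

Next, $\xi_{k+1}=r/10$ and $0<\xi_{k+1}-\xi_k\le r/9$. The energy $e(\xi_l)+\frac12(\xi_l-\xi_{l-1})^2$ is therefore less than $0.011r^2$ at $l=k+1$. By Lemma 3.1 it stays below this value. Hence $\xi_l\le r/4$ and $|\xi_l-\xi_{l-1}|\le r/4$ for $l>k$. In particular, $p_l\le r/2$ for every $l\ne k$.

For $p\le r/2$, we have $e'(r)-e'(p)\ge qr/2$. The function $e'(r)-e'(\cdot)$ is concave and vanishes at $r$, so

$$D_e(p,r)=\int_p^r(e'(r)-e'(\xi))\,d\xi\ge\frac{qr(r-p)}4\ge\frac{r(r-p)}5 .$$

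Also $D_e(r,p)\ge qr^2/8$ by (1). These estimates and (9) give (7) and (8). ∎

The second component separates a fixed early step from all sufficiently late steps.

**Lemma 4.2.** *There is $q_0\in(0,q)$ such that, for $e_0(\xi)=q_0\xi^2/2$ and $\xi_0=1$, all $p_l$ with $l\ge1$ are nonzero and $p_l\to0$.*

*Proof.* Each $p_l$ is a polynomial in $q_0$ with value $1$ at $q_0=0$. Choose $q_0$ outside the countable set of roots. With $w_l=\xi_l-\xi_{l-1}$, direct expansion gives

$$q_0\xi_{l+1}^2+(1-q_0)w_{l+1}^2=(1-q_0)\big[q_0\xi_l^2+(1-q_0)\beta_l^2w_l^2\big].$$

Hence $\xi_l$ and $w_l$ tend to zero. ∎

### 4.2 An escaping sequence

The next proposition produces an unbounded sequence for a function that has a minimizer. The sequence follows the method, except that one component of the gradient is discarded. That component can be kept below any prescribed sequence whose weighted sum diverges.

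**Proposition 4.3.** *Suppose that all $t_k$ are finite. Let $\delta_k\ge0$ and $\sum_kt_{k+1}\delta_k=\infty$. There are a Hilbert space $\mathcal K$, a convex $\Lambda$-smooth function $E:\mathcal K\times\mathbb R\to[0,\infty)$ with $E(0,-1)=0$, and an unbounded sequence $\{X_k\}\subset\mathcal K$ with $X_0=X_1$, such that*

$$\nabla E(Y_k,0)=(Y_k-X_{k+1},\lambda_k),\qquad0\le\lambda_k\le\delta_k,\tag{10}$$

*where $Y_k=X_k+\beta_k(X_k-X_{k-1})$.*

*For any $M$, one can instead take $\mathcal K$ finite-dimensional and $\sup_k\|X_k\|\ge M$. In both versions, $\|X_0\|$ is bounded by a constant depending only on $b$.*

*Proof.* The escaping coordinate receives displacements $1,1/2,1/3,\dots$ in widely separated windows of time. We implement each displacement with components whose initial norms are comparable to it, up to a logarithm. These components are orthogonal, so their total initial norm is finite.

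*Step 1: the escaping coordinate.* Let $H_n=\sum_{j=1}^n1/j$, and let $p_l^0$ be the points from Lemma 4.2. We choose finite sets $J_1<J_2<\cdots$ and forces $\gamma_k>0$ on their union $J$. Outside $J$ put $\gamma_k=0$. Let $w_k,\sigma_k$ be as in (3), with $\sigma_0=0$.

Suppose that the first $n-1$ sets have been chosen, with $\sum_{k\in J_j}t_{k+1}\gamma_k=1/j$ for $j<n$. Without further forces, $\sigma_k$ would tend to $H_{n-1}$. We can therefore choose $K_n$ beyond these sets such that $\sigma_{K_n}\ge H_n-2/n$.

By Lemma 4.2, there is $N_n>\max\{K_n,12/b\}$ such that

$$\frac{H_n}{bk}\le\frac1{20}D_{e_0}(p_l^0,p_k^0)\qquad(1\le l<K_n,\ k\ge N_n).\tag{11}$$

Since $\sum_kt_{k+1}\delta_k=\infty$, we can choose a finite set $J_n\subset[N_n,\infty)$ and forces with

$$0<\gamma_k\le\frac{\delta_k}{H_n}\quad(k\in J_n),\qquad\sum_{k\in J_n}t_{k+1}\gamma_k=\frac1n .$$

This completes the induction, and $\sigma_k\to\infty$. Put $\lambda_k=H_n\gamma_k$ on $J_n$ and $\lambda_k=0$ outside $J$. Then $\gamma_k\le\lambda_k\le\delta_k$.

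For $k\in J_n$, Lemma 2.3 and (3) give

$$\gamma_k\le\frac1{nbk},\qquad\sigma_{k+1}\le H_n,\qquad w_{j+1}\le\frac2{nbj}\quad(K_n\le j\le k).\tag{12}$$

Consequently,

$$\sigma_{k+1}-\sigma_l\le\frac{8(k-l)}{nbk}\qquad(K_n\le l<k).\tag{13}$$

For $l\ge k/2$, this follows by summing the last bound in (12). For $l<k/2$, use $\sigma_{k+1}-\sigma_l\le2/n$.

The extrapolated points $\tau_l=\sigma_l+\beta_lw_l$ lie in $[\sigma_l,\sigma_{l+1}]$. In particular, they are nondecreasing.

*Step 2: the other coordinates.* For $k\in J_n$, apply Lemma 4.1 with

$$r_k^2=\frac{2000H_n^2\gamma_k}{b^2nk}.\tag{14}$$

Denote the resulting function and iterates by $e_k$ and $\xi_l^k$. Let $\xi_l^0$ be the iterates from Lemma 4.2. Since $k\le t_{k+1}/b$,

$$\sum_{k\in J}|\xi_0^k|^2\le\frac{8000}{b^5}\sum_{n\ge1}\frac{H_n^2}{n^2}<\infty.\tag{15}$$

On $\mathcal K=\ell^2(\{0\}\cup J)\times\mathbb R$, define

$$e(\xi,\sigma)=e_0(\xi^0)+\sum_{k\in J}e_k(\xi^k).$$

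This function is convex, nonnegative and $q$-smooth, and $e(0)=0$. Set $X_l=((\xi_l^k)_k,\sigma_l)$. If $\mathbf n$ denotes the unit vector in the $\sigma$ direction, then

$$X_{l+1}=Y_l-\nabla e(Y_l)+\gamma_l\mathbf n .$$

Thus (15) implies that every $X_l$ belongs to $\mathcal K$, and it gives the stated bound on $X_0$.

*Step 3: interpolation.* On $\mathcal K\times\mathbb R$, prescribe

$$P_l=(Y_l,0),\qquad G_l=(\nabla e(Y_l)-\gamma_l\mathbf n,\lambda_l),\qquad E_l=e(Y_l),$$

together with $P_*=(0,-1)$, $G_*=0$ and $E_*=0$. Put $Y_*=0$ and $\gamma_*=\lambda_*=0$.

We verify (2) for each ordered pair $k\ne l$. The two added gradient components contribute the following amounts to $\langle G_k,P_l-P_k\rangle$:

$$A_{kl}=\gamma_k(\tau_k-\tau_l)\quad(k,l\ne *),\qquad A_{k*}=\gamma_k\tau_k-\lambda_k\le0,\qquad A_{*l}=0 .$$

They contribute at most $2\lambda_k^2+2\lambda_l^2$ to the squared-norm term in (2). By (1) and $1-q/\Lambda\ge1/20$, it suffices to prove

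$$\frac1{20}D_e(Y_l,Y_k)\ge A_{kl}+2\lambda_k^2+2\lambda_l^2.\tag{16}$$

The left side is a sum of nonnegative contributions, one from each component. By (12) and (14),

$$2\lambda_j^2\le\frac{br_j^2}{1000}\qquad(j\in J).$$

If $l\in J$, the contribution of $e_l$ covers $2\lambda_l^2$, by (7). Otherwise $\lambda_l=0$. It remains to cover $A_{kl}+2\lambda_k^2$ using other components. This quantity vanishes unless $k\in J_n$ for some $n$. There are then three cases.

- If $l>k$ or $l=*$, then $A_{kl}\le0$. The contribution of $e_k$ suffices by (7).
- If $l<K_n$, then $A_{kl}\le H_n/(bk)$. The contribution of $e_0$ covers this by (11), and that of $e_k$ covers $2\lambda_k^2$.
- If $K_n\le l<k$, then (13) and (14) give
$$A_{kl}+2\lambda_k^2\le\frac{br_k^2(k-l)}{250}+\frac{br_k^2}{1000}\le\frac{br_k^2(k-l)}{200}.$$
The contribution of $e_k$ suffices by (8).

This proves (16). Lemma 2.2 provides $E$, and (10) holds. Its gradient vanishes at $(0,-1)$, so its minimum is $0$.

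For the finite-dimensional version, stop after $n$ windows, where $H_n>M$. The same verification applies, and $\sigma_k\to H_n$. ∎

## 5. Point convergence

### 5.1 One objective

**Theorem 5.1.** *Suppose that Assumption 2 holds. For one convex $L$-smooth objective and step sizes $s\le1/L$, the following are equivalent.*

1. *On every Hilbert space, every sequence generated for an objective with a minimizer is bounded.*
2. *Every such sequence converges weakly to a minimizer.*
3. *There is a constant $C$ such that $\sup_k\|x_k-z\|\le C\|x_0-z\|$ for every problem on a Euclidean space, every starting point and every minimizer $z$.*

*Proof.* Weakly convergent sequences are bounded, so 2 implies 1.

Assume 1. By Lemma 3.5, all $t_k$ are finite. Let $f$ be convex and $1$-smooth, with minimizer $z$. By (1),

$$\delta_k(z):=D_f(z,y_k)-\tfrac12\|g_k\|^2\ge0 .$$

We claim that

$$\sum_kt_{k+1}\delta_k(z)<\infty.\tag{17}$$

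Otherwise apply Proposition 4.3 with $\delta_k=\delta_k(z)$, and put $Z_k=Y_k-X_{k+1}$. On $\mathcal H\times\mathcal K$, consider the triples of points, gradients and values

$$\big((y_k,Y_k),\ (g_k,Z_k),\ f(y_k)+E(Y_k,0)\big)\quad(k\ge1),\qquad\big((z,0),\ 0,\ f(z)\big).$$

We check (2) with constant $1$. Between two iterates it holds because $f(x)+E(X,0)$ is convex and $1$-smooth. Next, (1) gives

$$f(y_k)-f(z)\ge\tfrac12\|g_k\|^2,\qquad E(Y_k,0)\ge\tfrac12\|Z_k\|^2 .$$

These prove the inequalities whose base point is $(z,0)$. Finally, (1) applied between $(Y_k,0)$ and the minimizer $(0,-1)$ of $E$ gives

$$E(Y_k,0)-\langle Z_k,Y_k\rangle+\tfrac12\|Z_k\|^2\le\lambda_k\le\delta_k(z).$$

This proves the remaining inequalities.

Lemma 2.2 yields a convex $1$-smooth function with minimizer $(z,0)$ for which the method generates $(x_k,X_k)$. This sequence is unbounded, contradicting 1. Thus (17) holds.

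For two minimizers $z,z'$, we have $\delta_k(z)-\delta_k(z')=\langle g_k,z'-z\rangle$. Hence (17) implies (6). Lemmas 3.3 and 3.4 now give 2.

Assume 3, and consider a Hilbert space problem with minimizer $z$. Restricting the objective to the span of $z,x_0,g_1,\dots,g_k$ preserves the iterates up to $x_{k+1}$. The bound in 3 therefore holds for this problem, which proves 1.

Finally, suppose that 3 fails. By translation and scaling, there are convex $1$-smooth functions $f^j\ge0$ with $f^j(0)=0$ whose sequences satisfy $\|x_0^j\|\le2^{-j}$ and $\sup_k\|x_k^j\|\ge j$. On the Hilbert direct sum, $\sum_jf^j(x^j)$ is convex and $1$-smooth, and it has minimizer $0$. The sequence starting at $(x_0^j)_j$ is unbounded, so 1 fails. ∎

**Remark 1.** For Nesterov's classical momentum, the usual Lyapunov estimate gives 3 with $C=1$. Weak convergence of his method, proved in [3] and in finite dimension also in [7], thus follows from that bound alone. For a general momentum sequence, the square of the best constant at step $k$ is the value of a finite semidefinite program [16]. Theorem 5.1 says that convergence on all problems is equivalent to boundedness of these values.

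### 5.2 Several objectives

Consider problems with $m$ convex $L$-smooth objectives and $s<1/L$. We distinguish three properties of the momentum sequence.

- $(\mathrm B_m)$: On every Hilbert space, every dominated generated sequence is bounded.
- $(\mathrm C_m)$: On every Hilbert space, every dominated generated sequence converges weakly to a weakly Pareto optimal solution.
- $(\mathrm U_m)$: For each value of $sL<1$, there is $C$ such that $\sup_k\|x_k-z\|\le C\|x_0-z\|$ for every Euclidean problem, every generated sequence and every point $z$ dominating it.

**Theorem 5.2.** *Suppose that Assumption 2 holds, and let $m\ge1$.*

1. *We have $(\mathrm B_{m+1})\Rightarrow(\mathrm C_m)\Rightarrow(\mathrm B_m)$. In particular, $(\mathrm B_m)$ holds for all $m$ if and only if $(\mathrm C_m)$ holds for all $m$.*
2. *If $(\mathrm U_{m+1})$ holds, every dominated sequence generated for $m$ objectives on $\mathbb R^n$, with $s<1/L$, converges to a weakly Pareto optimal solution. This applies in particular when $\{x:F(x)\le F(x_0)\}$ is bounded.*

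*Proof.* The implication $(\mathrm C_m)\Rightarrow(\mathrm B_m)$ is immediate.

Assume $(\mathrm B_{m+1})$. Repeating an objective does not change the method. Thus $(\mathrm B_m)$ holds, and all $t_k$ are finite by Lemma 3.5.

Consider a dominated sequence for $m$ objectives. Let $z,z'$ be weak cluster points and put $d=z'-z$. Both points dominate the sequence. Fix an index $j$, and define

$$\delta_k=\theta_j^k\langle\nabla f_j(y_k),d\rangle_+ .$$

We claim that $\sum_kt_{k+1}\delta_k<\infty$.

Suppose not, and apply Proposition 4.3. Again write $Z_k=Y_k-X_{k+1}$. On $\mathcal H\times\mathcal K\times\mathbb R$, define $m+1$ convex objectives by

$$\begin{aligned}\Phi_i(x,X,\rho)&=f_i(x)+E(X,\varepsilon\rho)\qquad(1\le i\le m),\\ \Phi_{m+1}(x,X,\rho)&=f_j(x-\varepsilon\rho d)+E(X,\varepsilon\rho).\end{aligned}$$

Since $L<1$ and $\Lambda<1$, these functions have a common smoothness constant below $1$ for small $\varepsilon>0$. The choice of $\varepsilon$ and the constant depend only on $L$ and $\|d\|$.

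We show that (MAG) generates $(x_k,X_k,0)$ for this problem. At $(y_k,Y_k,0)$, the gradients are

$$\begin{aligned}\nabla\Phi_i&=(\nabla f_i(y_k),Z_k,\varepsilon\lambda_k)\qquad(1\le i\le m),\\ \nabla\Phi_{m+1}&=\big(\nabla f_j(y_k),Z_k,\varepsilon\lambda_k-\varepsilon\langle\nabla f_j(y_k),d\rangle\big).\end{aligned}$$

Start with the weights $\theta^k$. If $\lambda_k>0$, move the weight

$$\mu_k=\frac{\lambda_k}{\langle\nabla f_j(y_k),d\rangle}\in(0,\theta_j^k]$$

from objective $j$ to objective $m+1$. The resulting convex combination of gradients is $(g_k,Z_k,0)$.

The proposed new velocity is $(v_{k+1},X_{k+1}-X_k,0)$. All gradients have the same second component, and the last component of this velocity is zero. The inequalities in (4) therefore reduce to those for the original problem. Hence $(g_k,Z_k,0)$ is the required projection.

At $(z,0,-1/\varepsilon)$, the new objectives have values

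$$f_1(z),\ \dots,\ f_m(z),\ f_j(z').$$

Since $E\ge0$, their energies along the new sequence are at least

$$\mathcal W_k^1,\ \dots,\ \mathcal W_k^m,\ \mathcal W_k^j,$$

respectively. The new sequence is therefore dominated. It is also unbounded, contradicting $(\mathrm B_{m+1})$. This proves the claim.

Exchanging $z$ and $z'$ gives the same conclusion for the negative parts. Summing over $j$ proves (6). Lemmas 3.3 and 3.4 give $(\mathrm C_m)$.

For part 2, $(\mathrm U_{m+1})$ again gives boundedness of the original sequence and finiteness of all $t_k$. Use the finite-dimensional version of Proposition 4.3 in the construction above. The smoothness constant, and the distance from $(x_0,X_0,0)$ to $(z,0,-1/\varepsilon)$, stay bounded independently of $M$. But $\sup_k\|X_k\|\ge M$, which contradicts $(\mathrm U_{m+1})$ for large $M$. The rest of the proof is unchanged. ∎

**Remark 2.** The additional objective cancels the discarded gradient component in (10). We do not know whether $(\mathrm B_m)$ alone implies $(\mathrm C_m)$ for $m\ge2$. Our argument does not cover $s=1/L$ for several objectives, momentum outside Assumption 2, or the continuous system.

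### 5.3 Two momentum rules

We first check the hypothesis of Theorem 5.2 for the classical rule.

**Example 5.3.** Let $\beta_k=(\hat t_k-1)/\hat t_{k+1}$, where $\hat t_1=1$ and $\hat t_{k+1}^2-\hat t_{k+1}=\hat t_k^2$. For every $z$, the quantity

$$\hat t_k^2\min_i\{f_i(x_k)-f_i(z)\}+\tfrac12\|x_{k-1}+\hat t_kv_k-z\|^2$$

is nonincreasing. This is [17, Lemma 4.6] with $a=0$ and $b=1/4$ in the notation used there. Its proof does not depend on the dimension.

Comparing steps $1$ and $k$ with $z=x_k$, and bounding $f_1$ below by an affine function, gives

$$\|v_k\|^2\le C(1+\|x_k\|^2)/k^2 .$$

Now let $z$ dominate the sequence, and put $h_k=\|x_k-z\|^2$. The minimum above is at least $-\|v_k\|^2/2$. Expanding the square gives

$$h_k\le(1-1/\hat t_k)h_{k-1}+C'/\hat t_k+\|v_k\|^2\le\max\{h_{k-1},C'\}+C''(1+h_k)/k^2 .$$

Thus $h_k$ is bounded. Property $(\mathrm B_m)$ holds for all $m$, and Theorem 5.2 gives $(\mathrm C_m)$.

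The next result shows that pointwise comparison with the critical momentum cannot replace the boundedness criterion. The device of adding a weak potential that acts on a much later time scale is also used by Morteza [10].

**Proposition 5.4.** *For every $\alpha>3$, there is a sequence $\alpha_k\in\{3,\alpha\}$ such that*

$$\beta_k=\frac{k-1}{k+\alpha_k-1}$$

*fails all three conditions of Theorem 5.1.*

*Proof.* Let $N_1=2$ and $N_{n+1}=(n+1)^2N_n$. Set $\alpha_k=3$ on the intervals $[N_n,nN_n]$, and $\alpha_k=\alpha$ elsewhere. We have $\beta_j\cdots\beta_{k-1}\le(j/k)^3$. Together with Lemma 2.3, this shows that $t_k$ and $u_k$ are of order $k$.

Put $U_k=\sum_{j\le k}u_j$ and $T_k=\sum_{j=2}^kt_j$. By (3), $T_k=U_k+(t_k-1)u_k$. On a stretch with constant parameter $\alpha'$, the product $\beta_j\cdots\beta_{k-1}$ is asymptotic to $(j/k)^{\alpha'}$. Set $a=\frac14-\frac1{\alpha+1}$. As $N=N_n\to\infty$, Riemann sums give

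$$\frac{u_{\lfloor xN\rfloor}}N\to\begin{cases}x/(\alpha+1),&0<x\le1,\\ x/4-a/x^3,&x\ge1,\end{cases}\qquad\frac{t_{2N}}N\to1,\qquad\frac{U_{2N}}{N^2}\to\frac12-\frac{7a}8 .$$

Consequently,

$$\frac{T_{2N}}{U_{2N}}\longrightarrow\kappa:=1+\frac{4-a}{4-7a}\in(2,3).\tag{18}$$

Call a Euclidean problem with a starting point *good* if its convex objective satisfies $f\ge0$, $f(0)=0$ and $L<1$, and its sequence converges to a point $p\ne0$ in the interior of $\{f=0\}$. The zero function with $x_0=1$ is good. We show that $\|p\|$ can be multiplied by a fixed factor greater than $1$ while keeping the problem good and $\|x_0\|$ unchanged. This will disprove condition 3.

Add a coordinate with unit vector $\mathbf e$, on which $f$ does not depend. Put

$$\nu=\frac{p}{2\|p\|}-\frac{\sqrt3}2\mathbf e,\qquad h=\langle\nu,p\rangle=\frac{\|p\|}2,\qquad p'=p-\kappa h\nu .$$

The component of $p'$ in the old space is $(1-\kappa/4)p$. By convexity, the segment $[p,p']$ lies in the interior of $\{f=0\}$. Also,

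$$\langle\nu,p'\rangle<0,\qquad\|p'\|^2=\Big(1+\frac{\kappa(\kappa-2)}4\Big)\|p\|^2.\tag{19}$$

Add $\psi(\langle\nu,x\rangle)$ to $f$, where

$$\psi(0)=0,\qquad\psi'(\xi)=\min\{c,\varepsilon\xi_+\},\qquad c=h/U_{2N},$$

and $\varepsilon\in(0,1-L)$ is fixed. Mark the new iterates with a tilde.

Choose $\eta\in(0,h)$ so that $f$ vanishes within distance $3\eta$ of $[p,p']$. Fix $K$ so that $x_k$ and $y_k$ are within $\eta$ of $p$ for $k\ge K$. Up to time $K$, the two sequences differ by $O(c)$. Afterwards, as long as $f$ exerts no force, linearity and (3) give

$$\tilde x_k=x_k-\zeta_k\nu+O(c),\tag{20}$$

uniformly in $k$. Here $\zeta_k$ is the nondecreasing displacement caused by $\psi'$ from step $K$ onwards.

Let $k'$ be the first $k\ge K$ with $\langle\nu,\tilde y_k\rangle<c/\varepsilon$. Up to that time, $\zeta_k=cU_k+O(c)$. As $N\to\infty$, we have $k'\to\infty$ and $k'=O(N)$, and the increments $cu_k$ tend to zero. Hence $cU_{k'}\to h$. Since $u_k$ and $t_k$ are of order $k$, it follows that $k'/(2N)\to1$. By (18), $cT_{k'}\to\kappa h$.

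At time $k'$, the velocity in direction $-\nu$ is of order $cN$. The original sequence contributes only $O(N^{-3})$ to it. Thus $\langle\nu,\tilde y_k\rangle<0$ for every $k>k'$, and $\psi$ exerts no further force. By (3), $\zeta_k$ increases to $\kappa h+o(1)$.

Equation (20) now keeps the extrapolated points within $3\eta$ of $[p,p']$, which justifies neglecting the force of $f$. The new limit is $p'+o(1)$. By (19), for large $N$ the new problem is good and the required fixed gain is achieved. Iterating the construction disproves condition 3, and Theorem 5.1 completes the proof. ∎
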